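\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,square]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\eps}{\varepsilon}

\title{Ladder Conformal Inference: The Minimax Value of\\
Multi-Step Forecasts for Calibrated Prediction Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

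\begin{document}
\maketitle

\begin{abstract}
We determine how far ahead one must forecast to obtain nearly the shortest calibrated prediction sets for a time series. Calibration means that, on every time window, the number of uncovered outcomes exceeds its target by at most a constant, called the slack. We introduce Ladder Conformal Inference (LCI), which plans $T$ steps ahead against a terminal cost with geometrically growing slopes. LCI is calibrated on every sequence, and it competes with the exact solution of the full control problem without stationarity or mixing assumptions. Suppose the optimal procedure with slack $b$ is longer than the marginal-coverage oracle by at most $\Delta\le\min\{1,b/T\}$. With accurate forecasts and a slack of about $2kb$, LCI is longer than this oracle by $O(\min\{1,b/T\}^{1/(k+1)}\Delta^{k/(k+1)})$. We prove that no method has a better rate until the slack approaches $2(k+1)b$. For rapidly mixing Markov series we find exact constants: multi-step forecasts give no first-order gain, and perfect foresight of the volatility reduces the excess length by at most a factor of six.
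\end{abstract}

\section{Introduction}

Online conformal methods produce prediction intervals that are calibrated under arbitrary dependence and distribution shift. Adaptive Conformal Inference (ACI) \citep{aci} gives a particularly strong guarantee: on every window of time, the number of errors exceeds its nominal value by at most a constant. We call this constant the \emph{slack}. The guarantee costs length, because a method that has spent its slack must cover the next outcome however uncertain it is. Finding the shortest intervals with a given slack is therefore a stochastic control problem.

Bellman Conformal Inference (BCI) \citep{bci} approaches this problem by planning with multi-step ahead forecasts. Its efficiency theorem concerns the surrogate problem solved at a single time, and two basic questions remain. Can a method with a limited forecast horizon compete with the optimum of the \emph{actual} control problem? If so, how long must the horizon be?

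Later work on efficiency treats other benchmarks or independent data. \citet{srinivas} compares with the best fixed interval on arbitrary sequences and shows that this forces a multiplicative loss in miscoverage. \citet{principato} obtain asymptotic length guarantees against restricted opponents. For i.i.d.\ data, \citet{gui} and \citet{liang} find the optimal tradeoff between worst-case and training-conditional coverage. The closest work is that of \citet{liu}, who determines the order of the excess length caused by a hard running error budget, again for i.i.d.\ data. With such data the future has the same law as the present, so the horizon plays no role.

This paper answers both questions for general time series. We introduce Ladder Conformal Inference (LCI), a dynamic programming method whose terminal cost prices errors on a geometric ladder. Define the \emph{price} of a method as its average length minus that of the best predictor with marginal coverage. Consider all series on which some procedure with slack $b$, knowing the entire law, has price at most $\Delta$. We show that the minimax price of a method with horizon $T$ and slack $B$ is of order
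\begin{equation}\label{eq:rate}
\min\{1,b/T\}^{\frac1{k+1}}\,\Delta^{\frac k{k+1}},\qquad k=\lfloor B/2b\rfloor,
\end{equation}
away from the points where $k$ jumps, and that LCI attains it (Theorem~\ref{thm:minimax}). Thus horizons shorter than $b$ do not improve the rate. Slack is also far more valuable than foresight. The error that remains after matching the optimal price up to a factor $1+\delta$ decays like $1/T$ in the horizon, but exponentially in $B/b$ (Corollary~\ref{cor:exchange}). The upper bounds come from a finite-sample oracle inequality that allows misspecified forecasts (Theorem~\ref{thm:oracle}).

We then compute the value of foresight for rapidly mixing Markov series (Theorem~\ref{thm:markov}). One-step LCI attains the optimal price to first order with no additional slack. Information about the next $o(B^2)$ steps cannot improve it, and unlimited advance knowledge of the volatility improves it by at most a factor of six. These findings are consistent with the small gains from longer horizons reported by \citet{bci}.

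Our analysis borrows several ideas. Density level sets are optimal for marginal coverage \citep{lei,sadinle}, and \citet{liu} uses a Lagrangian decomposition of the excess length related to ours. Nonlinear feedback on accumulated errors appears in Conformal PID Control \citep{pid}. From competitive analysis we take exponential prices \citep{aap,amz}, comparison with an optimum that has fewer resources \citep{st,kp}, and adversaries whose prices rise until a sudden stop \citep{elyaniv}. \citet{xu} studies the lookahead needed for admission control in a Poisson queue. The order $B^{-2}$ in the Markov case goes back to \citet{berry}. Our two constants correspond to the Brownian energies of adaptive pursuit \citep{ls} and of the taut string \citep{lp}. The main new step is an exchange argument (Lemma~\ref{lem:block}), which compares a finite-horizon stochastic program with an arbitrary policy of unlimited horizon.

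\section{Setup}

We observe $X_0,X_1,\ldots,X_n$, taking values in standard Borel spaces, and write $\cF_t=\sigma(X_0,\ldots,X_t)$. Each $X_t$ with $t\ge1$ consists of an outcome $Y_t\in\cY$ and any other information revealed with it. A procedure outputs an $\cF_{t-1}$-measurable set $C_t\subset\cY$, possibly using an independent random seed. Let $\err_t=1\{Y_t\notin C_t\}$, and let $\alpha\in(0,1)$ be the target miscoverage level. All statements about length use the following assumption on the law $P$ of the data. The coverage guarantee does not.

\begin{assumption}\label{ass:main}
Length is a measure $|\cdot|$ on $\cY$ with $|\cY|=1$, and $Y_t$ has a conditional density $f_t$ given $\cF_{t-1}$ with respect to it.
\end{assumption}

Finiteness of $|\cY|$ is needed because a procedure that has spent its slack must output all of $\cY$.

\subsection{Multi-step ahead forecasts}

A forecast with horizon $T$ made at time $t$ is an $\cF_{t-1}$-measurable law $\G$ for $(X_t,\ldots,X_{t+T-1})$. It is specified through its successive conditional laws, under which each outcome has a density. The forecast is \emph{exact} if it equals the true conditional law.

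LCI divides time into blocks of length $T$ and requests one forecast at the start of each block. We assume that $T$ divides $n$. Let $g_t$ be the density of $Y_t$ given $\cF_{t-1}$ under the forecast for its block. Let $\eps$ be the expected total variation distance between the forecast and the true conditional law of a block, averaged over the blocks.

\subsection{The price of calibration}

Let $r_t=\lfloor\alpha t\rfloor-\lfloor\alpha(t-1)\rfloor\in\{0,1\}$ be the number of errors budgeted for time $t$. For an integer $b$, a procedure has \emph{slack $b$} if
\begin{equation}\label{eq:slack}
\sum_{t\in I}(\err_t-r_t)\le b\qquad\text{for every window $I$ of consecutive times.}
\end{equation}
Since $|\sum_{t\in I}r_t-\alpha|I||<1$, this is the form of guarantee enjoyed by ACI and BCI. For example, BCI with relative step size $c$ has slack $\lceil1+1/c\rceil$.

Write $\Len(C)=n^{-1}\sum_t\E|C_t|$. The value of the control problem is
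\[
V(b)=\inf\{\Len(C): C\text{ has slack $b$, $P$-almost surely}\}.
\]
The procedures in this infimum may know $P$ and plan over all $n$ steps. Without window constraints, the benchmark is
\begin{equation}\label{eq:vstar}
V^\star=\max_{\lambda\ge0}\ \frac1n\sum_{t=1}^n\E\Big[\int\min\{1,\lambda f_t\}-\alpha\lambda\Big].
\end{equation}
By the Neyman--Pearson lemma, $V^\star$ is the smallest length of a randomized procedure with $n^{-1}\sum_t\E[\err_t]\le\alpha$. The maximum is attained in $[0,1/\alpha]$. We define
\[
\Price(C)=\Len(C)-V^\star,\qquad \Delta_P(b)=V(b)-V^\star .
\]
Weak duality gives $\Delta_P(b)\ge-b/(\alpha n)$. Throughout, $\tau=\min\{1,b/T\}$.

\section{Ladder Conformal Inference}

\subsection{LCI as Model Predictive Control}

Choosing a set before seeing $Y_t$ is the same as deciding, for each value $y$, whether to cover it. Covering $y$ costs $1/g_t(y)$ units of length per unit of probability. We may therefore treat the error indicator as a decision taken \emph{after} $Y_t$ is seen.

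Let $\lambda_t\in[0,1/\alpha]$ be a reference price for an error, specified below, and let $\Lambda=4/\alpha$. Define
\[
x_t(y)=\min\{1/g_t(y)-\lambda_t,\ \Lambda\}\in(-\Lambda,\Lambda],\qquad
c(e,x)=(1-e)x_++e\,x_-,
\]
where $x_\pm=\max\{\pm x,0\}$, and write $x_t=x_t(Y_t)$. At the reference price one would miss exactly when $x_t>0$. The cost $c(e,x_t)$ is the loss from taking the decision $e\in\{0,1\}$ instead.

Fix an integer $N\ge1$. A \emph{decision sequence} consists of variables $e_t\in\{0,1\}$, each a function of $(X_0,\ldots,X_{t-1},Y_t)$. It is a \emph{plan} if its balance
\[
Q_0=0,\qquad Q_t=Q_{t-1}+e_t-r_t
\]
stays in $[-N,N]$ for every history. In the block $\{s+1,\ldots,s+T\}$, LCI follows the plan that minimizes
\begin{equation}\label{eq:mpc}
\E_\G\Big[\sum_{t=s+1}^{s+T}c(e_t,x_t)+\Psi(Q_{s+T})\Big].
\end{equation}
The terminal cost has slopes $\Psi(z+1)-\Psi(z)=\psi(z)$, where $\psi$ is a \emph{ladder}: a nondecreasing function on the integers with $\psi(-1-z)=-\psi(z)$ and $\psi(z)=\Lambda$ for $z\ge N$. Our main example, for $b\le N$ and $\rho\ge1$, is the geometric ladder
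\begin{equation}\label{eq:ladder}
\psi(z)=\Lambda\min\{1,\rho^{\lfloor z/b\rfloor-k}\}\quad(z\ge0),\qquad k=\lfloor N/b\rfloor .
\end{equation}

\subsection{LCI update rule for \texorpdfstring{$\lambda_t$ and $C_t$}{the price and the set}}

The reference price follows projected gradient ascent on the concave function $U_t(\lambda)=\int\min\{1,\lambda g_t\}-\alpha\lambda$:
\begin{equation}\label{eq:lambda}
\lambda_1=0,\qquad
\lambda_{t+1}=\mathrm{Proj}_{[0,1/\alpha]}\Big(\lambda_t+\eta\Big[\int g_t1\{\lambda_tg_t<1\}-\alpha\Big]\Big).
\end{equation}
The planned set $\widehat C_t$ consists of the values of $Y_t$ for which $e_t=0$. It may contain values whose cost was truncated at $\Lambda$, namely those outside
\[
\overline C_t=\{y:1/g_t(y)\le\lambda_t+\Lambda\}.
\]
We drop these values and charge the resulting errors to a reserve of integer size $R\ge1$. With $A_t=\sum_{j\le t}(\err_j-r_j)$ denoting the realized balance, LCI outputs
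\begin{equation}\label{eq:output}
C_t=\begin{cases}
\cY,&\text{if }A_{t-1}=N+R\quad\text{(safeguard)},\\
\overline C_t,&\text{if }Q_{t-1}<A_{t-1}<N+R,\\
\widehat C_t\cap\overline C_t,&\text{if }A_{t-1}=Q_{t-1}.
\end{cases}
\end{equation}
We write $B=2N+R$, assume $n\ge B$, and set $\eta=(Bn)^{-1/2}$.

\subsection{Solving for the plan via dynamic programming}

Set $J_{s+T}=\Psi$ on $[-N,N]$, and let every $J_t$ be infinite outside $[-N,N]$. Problem \eqref{eq:mpc} is solved by the recursion
\begin{equation}\label{eq:dp}
J_{t-1}(z)=\E_\G\Big[\min_{e\in\{0,1\}}\big\{c(e,x_t)+\E_\G[J_t(z+e-r_t)\mid\cF_{t-1},Y_t]\big\}\,\Big|\,\cF_{t-1}\Big],
\end{equation}
with ties resolved in favor of $e=0$. If the forecast treats the observations in a block as independent, this takes $O(N)$ integrals over $\cY$ per time step. The sets are then level sets of $g_t$, hence intervals when $g_t$ is unimodal. For general forecasts, $J_t$ also depends on the state of the forecasting model, and the sets need not be intervals. For $T=1$ there is a closed form,
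\begin{equation}\label{eq:onestep}
e_t=1\{x_t>\psi(Q_{t-1}-r_t)\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Ladder conformal inference at time $t$}\label{alg:lci}
\begin{algorithmic}[1]
\STATE \textbf{Hyperparameters:} level $\alpha$; horizon $T$; integers $N,R$; ladder $\psi$.
\STATE \textbf{Input:} balances $Q_{t-1},A_{t-1}$; price $\lambda_t$; forecast for the current block.
\STATE \textbf{Step 1:} If $t$ opens a block, solve \eqref{eq:dp}.
\STATE \textbf{Step 2:} Read off $\widehat C_t$ at the state $Q_{t-1}$ and output the set \eqref{eq:output}.
\STATE \textbf{Step 3:} Observe $X_t$. Update $Q_t$ and $A_t$, and update the price by \eqref{eq:lambda}.
\end{algorithmic}
\end{algorithm}

\subsection{Validity theory of LCI}

Our first result shows that LCI is calibrated whatever the forecasts are, and that it seldom needs the safeguard when they are accurate. It is proved in Appendix~\ref{app:valid}.

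\begin{theorem}\label{thm:valid}
For all observations, all forecasts and every window $I$, Algorithm~\ref{alg:lci} satisfies $|\sum_{t\in I}(\err_t-r_t)|\le B$. In particular it has slack $B$, and
\[
\Big|\frac1{|I|}\sum_{t\in I}\err_t-\alpha\Big|\le\frac{B+1}{|I|}.
\]
Under Assumption~\ref{ass:main}, the expected fraction of times at which the safeguard is used is at most $24(\eps+2^{-R})/\alpha$.
\end{theorem}

\subsection{Efficiency theory of LCI}

We now compare LCI with the solution of the full control problem. The proof is in Appendix~\ref{app:oracle}.

\begin{theorem}\label{thm:oracle}
Let the integer $b\ge1$ and the number $\rho\ge1$ satisfy $\psi(z+b)\le\rho\,\psi(z)$ for all $z\ge0$. Suppose that $b\le N$, or that $b\le2N$ and $\rho=1$. For every $P$ satisfying Assumption~\ref{ass:main} and every forecaster,
\begin{equation}\label{eq:oracle}
\Price(\mathrm{LCI})\le\rho\,\Delta_P(b)+2\psi(b-1)\,\tau+O\big(\rho\,\eps+\rho\sqrt{B/n}+2^{-R}\big),
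\end{equation}
where the implicit constant depends only on $\alpha$. For the ladder \eqref{eq:ladder}, the second term equals $2\Lambda\rho^{-k}\tau$.
\end{theorem}

The ladder need not be tuned in advance. The next result applies, for instance, to the ladders \eqref{eq:ladder} with all $b\le N$ and all $\rho\le n$ that are powers of two.

\begin{proposition}\label{prop:adapt}
Given $M$ ladders with the same $N$, there is a randomized procedure that satisfies Theorem~\ref{thm:valid}, and satisfies \eqref{eq:oracle} for all $M$ ladders simultaneously with an additional term $O(\sqrt{B\log M/n})$.
\end{proposition}

To show that \eqref{eq:oracle} cannot be improved, call a procedure a \emph{horizon-$T$ procedure} if it learns about $P$ only from past observations and from exact forecasts with horizon $T$, which it receives at every time. Define the minimax price
\[
\mathcal R(T,B;b,\Delta)=\limsup_{n\to\infty}\ \inf_C\ \sup_{P:\ \Delta_P(b)\le\Delta}\Price(C).
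\]
Here $\cY=[0,1]$ with Lebesgue measure, and $C$ ranges over the horizon-$T$ procedures that have slack $B$ on every sequence. The next two results are proved in Appendix~\ref{app:minimax}.

\begin{theorem}\label{thm:minimax}
Let $k\ge0$ be an integer, $\gamma\in(0,1)$ and $0<\Delta\le\tau$. If
\begin{equation}\label{eq:range}
\max\{2k,1\}\,b+\log_2(1/\Delta)+2\ \le\ B\ \le\ 2(k+1-\gamma)\,b,
\end{equation}
then
\[
c_1\,\tau^{\frac1{k+1}}\Delta^{\frac k{k+1}}\ \le\ \mathcal R(T,B;b,\Delta)\ \le\ c_2\,\tau^{\frac1{k+1}}\Delta^{\frac k{k+1}},
\]
where $c_1>0$ depends only on $(\alpha,k,\gamma)$ and $c_2$ only on $\alpha$. The upper bound is attained by LCI. The lower bound already holds for independent outcomes from a scale family.
\end{theorem}

For fixed $k$, a price of order $\Delta$ thus requires a horizon of order $b/\Delta$. A logarithmic factor in the slack can replace this horizon.

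\begin{corollary}\label{cor:exchange}
Fix $\rho>1$ and $0<a\le\tau/2$. Let $B_{\min}$ be the least slack at which horizon-$T$ procedures can achieve $\Price(C)\le\rho\,\Delta_P(b)+a+o(1)$, uniformly in $P$, as $n\to\infty$. Then
\[
c_3\,b\log(\tau/a)-b\ \le\ B_{\min}\ \le\ c_4\big(b\log(\tau/a)+\log(1/a)\big),
\]
where $c_3,c_4>0$ depend only on $(\alpha,\rho)$.
\end{corollary}

For example, take $T=1$, $\rho=1.01$ and $a=b^{-10}$. With exact one-step forecasts and slack $O(b\log b)$, the long-run price of the rule \eqref{eq:onestep} is at most $1.01\,\Delta_P(b)+b^{-10}$ for every $P$. It therefore essentially matches every method with slack $b$, including BCI with any horizon and tuning.

\section{Exact constants for Markov time series}

Theorem~\ref{thm:minimax} describes the worst case. We now fix a series with short memory and compare procedures that have the same slack. Write $v_t=1/f_t(Y_t)$.

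\begin{assumption}\label{ass:markov}
The process $(X_t)_{t\in\mathbb Z}$ is a stationary Markov chain. For large $m$, its $m$-step transition law has a density with respect to the stationary law, and this density tends to one uniformly at a geometric rate. There is a $\lambda^\star$ with $\P(v_t>\lambda^\star)=\alpha$, near which $v_t$ has a continuous density, with value $p>0$ at $\lambda^\star$. The long-run variance $\sigma^2=\lim_n n^{-1}\mathrm{Var}(\sum_{t=1}^n1\{v_t>\lambda^\star\})$ is positive.
\end{assumption}

The mixing condition holds, for example, for i.i.d.\ noise multiplied by an independent, observed volatility that follows an irreducible aperiodic chain with finitely many states.

Let $\cH_t=\sigma(X_j:j\le t)$. To model foresight, we allow $\cF_t$ to be any filtration containing $\cH_t$ under which $f_t$ is still the conditional density of $Y_t$. It may depend on $B$, and it may reveal future volatilities. This leaves $V^\star$ unchanged but can lower $V(B)$. The following theorem is proved in Appendix~\ref{app:markov}.

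\begin{theorem}\label{thm:markov}
Suppose that Assumptions~\ref{ass:main} and~\ref{ass:markov} hold, and let $\Theta_B=\pi^2\sigma^4/(2pB^2)$. The following hold as $B\to\infty$.
\begin{enumerate}
\item[(a)] LCI with exact one-step forecasts, $\lambda_t\equiv\lambda^\star$ and suitable $(N,R,\psi)$ has slack $B$ and satisfies $\limsup_n\Price(\mathrm{LCI})\le(1+o(1))\Theta_B$.
\item[(b)] If $\cF_t\subset\cH_{t+h}$ for all $t$, where $h=o(B^2)$, then $\liminf_n\Delta_P(B)\ge(1-o(1))\Theta_B$.
\item[(c)] For every filtration as above, $\liminf_n\Delta_P(B)\ge(1-o(1))\Theta_B/6$. For some series and filtration, $\limsup_n\Delta_P(B)\le(1+o(1))\Theta_B/6$.
\end{enumerate}
\end{theorem}

Forecasts computed from the observed past, at any horizon, correspond to $h=0$ in part (b).

\section{Conclusion}

We have determined the minimax value of the forecast horizon for calibrated prediction sets, and shown that a dynamic program with a geometric terminal cost attains it. Several points remain open. The efficiency bounds degrade with the forecast error $\eps$, and for $T>1$ they use joint rather than marginal forecasts. Theorem~\ref{thm:minimax} does not describe the transitions between consecutive values of $k$, or slacks $b$ below order $\log(1/\Delta)$. We have not evaluated LCI empirically.

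\appendix

\section{Proof of Theorem \ref{thm:valid}}\label{app:valid}

The argument applies to the rule \eqref{eq:output} built from any plan. If $A_{t-1}=Q_{t-1}$, then $C_t\subset\widehat C_t$ and so $\err_t\ge e_t$. If $A_{t-1}>Q_{t-1}$, then $A-Q$ falls by at most one. The safeguard prevents $A$ from exceeding $N+R$. By induction,
\begin{equation}\label{eq:sandwich}
-N\le Q_t\le A_t\le N+R,
\end{equation}
which proves the coverage statements.

Let $\eps_t=\frac12\int|f_t-g_t|$. We first note that
\begin{equation}\label{eq:eps}
\frac1n\sum_{t=1}^n\E\eps_t\le2\eps.
\end{equation}
To see this, condition on the history before the block of $t$, and let $\delta$ be the total variation error of its forecast. Consider the hybrid law that runs the true process until time $t-1$ and then draws $Y_t$ from $g_t$. Both the hybrid law and the true law of these variables are within $\delta$ of their forecast law. The distance between the first two is the conditional mean of $\eps_t$.

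Now define $W_t=2^{\sum_{j\le t}(\err_j-\alpha)-N-R}$. The sum in the exponent lies in $(A_t-1,A_t]$. Hence $W_t\le1$, and $W_{t-1}\ge1/2$ whenever the safeguard is used at time $t$. If $A_{t-1}=Q_{t-1}$, then $W_t\le2^{1-R}$. Otherwise $C_t\supset\overline C_t$. Since $g_t<1/\Lambda$ outside $\overline C_t$, the conditional error probability is then at most $\alpha/4+\eps_t$. As $2^{-\alpha}(1+\alpha/4)\le(1-\alpha/2)(1+\alpha/4)\le1-\alpha/4$, in both cases
\[
\E[W_t\mid\cF_{t-1}]\le(1-\alpha/4)W_{t-1}+\eps_t+2^{1-R}.
\]
Summing, and using $W_0\le2^{-R}$ and \eqref{eq:eps}, gives $n^{-1}\sum_t\E W_{t-1}\le(4/\alpha)(2\eps+3\cdot2^{-R})$. The expected frequency of the safeguard is at most twice this quantity. \qed

\section{Proofs of Theorem \ref{thm:oracle} and Proposition \ref{prop:adapt}}\label{app:oracle}

\subsection{Notation}

Implicit constants depend only on $\alpha$. For a decision sequence $e$, write
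\[
\bar c(e)=\frac1n\sum_{t=1}^n\E\,c(e_t,x_t),\qquad
\bar U=\frac1n\sum_{t=1}^n\E\,U_t(\lambda_t),\qquad \omega=\eps+\sqrt{B/n}.
\]
By conditioning on the random seed, we may restrict the infimum defining $V(b)$ to deterministic procedures.

\subsection{Lemmas}

We first put every competitor in a normal form.

\begin{lemma}\label{lem:normal}
Let $C'$ have slack $b$ almost surely. After some of its sets are replaced by $\emptyset$, on the basis of past observations, its errors agree almost surely with a decision sequence $e'$ whose balance $q_t=\sum_{j\le t}(e'_j-r_j)$ lies in $[0,b]$ for every history.
\end{lemma}

\begin{proof}
If $q_{t-1}-r_t=-1$, replace $C'_t$ by $\emptyset$ and set $e'_t=1$. If $q_{t-1}-r_t=b$, set $e'_t=0$. Otherwise set $e'_t=1\{Y_t\notin C'_t\}$. Then $q_t\in[0,b]$.

Let $\err'_t$ be the original errors, and define $w_0=0$ and $w_t=(w_{t-1}+\err'_t-r_t)_+$. Then $w_t$ is the largest sum in \eqref{eq:slack} over possibly empty windows ending at $t$, so $w_t\le b$ for all $t$ almost surely. On this event, induction shows that $q_t=w_t$, and that $\err'_t=0$ whenever $q_{t-1}-r_t=b$.
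\end{proof}

The next lemma converts lengths into costs.

\begin{lemma}\label{lem:length}
\begin{enumerate}
\item[(i)] $\bar U\ge V^\star-O(\omega)$.
\item[(ii)] For $C'$ and $e'$ as in Lemma~\ref{lem:normal} with $b\le B$, we have $\bar c(e')\le\Len(C')-\bar U+O(\omega)$.
\item[(iii)] For every plan $e$, the sets \eqref{eq:output} satisfy $\Len(C)\le\bar U+\bar c(e)+O(\omega+2^{-R})$. This remains true if $\lambda_t$ is held constant in $[0,1/\alpha]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bracket in \eqref{eq:lambda} is a supergradient of $U_t$ at $\lambda_t$, of absolute value at most one. Hence, for $\lambda\in[0,1/\alpha]$,
\[
U_t(\lambda)-U_t(\lambda_t)\le\frac{(\lambda_t-\lambda)^2-(\lambda_{t+1}-\lambda)^2}{2\eta}+\frac\eta2 .
\]
The average of the right side over $t$ is $O(\sqrt{B/n})$. Replacing $g_t$ by $f_t$ changes $U_t(\lambda)$ by at most $\eps_t/\alpha$. Taking the maximizer in \eqref{eq:vstar} and using \eqref{eq:eps} proves (i).

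For a set $S$, let $\mathcal E_t(S)=\int_S(1-\lambda_tg_t)_++\int_{S^c}(1-\lambda_tg_t)_-$. Then
\[
|S|=U_t(\lambda_t)+\mathcal E_t(S)-\lambda_t\Big(\int_{S^c}g_t-\alpha\Big).
\]
Suppose that the partial sums of $\err_t-\alpha$ are bounded by $B+1$ in absolute value, as they are for LCI and for the modified $C'$. Summation by parts gives $|\sum_t\lambda_t(\err_t-\alpha)|\le(B+1)(1/\alpha+\eta n)$. Moreover, $\int_{C_t^c}g_t$ is within $\eps_t$ of $\E[\err_t\mid\cF_{t-1}]$. Therefore
\begin{equation}\label{eq:decomp}
\Len(C)=\bar U+\frac1n\sum_t\E\,\mathcal E_t(C_t)+O(\omega).
\end{equation}
From the definitions,
\begin{equation}\label{eq:costint}
\int c\big(1\{y\notin C_t\},x_t(y)\big)\,g_t(y)\,dy\le\mathcal E_t(C_t),\qquad\text{with equality if }C_t\subset\overline C_t.
\end{equation}
The left side is within $\Lambda\eps_t$ of $\E[c(\err_t,x_t)\mid\cF_{t-1}]$. Applying \eqref{eq:decomp} and \eqref{eq:costint} to the modified $C'$, which is no longer than the original, proves (ii).

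For (iii), we claim that at every time without the safeguard,
\[
c(\err_t,x_t)+\Lambda(\err_t-e_t)\le c(e_t,x_t).
\]
This is clear if $\err_t=e_t$. If $\err_t=0$ and $e_t=1$, the left side is nonpositive. If $\err_t=1$ and $e_t=0$, then $Y_t\notin\overline C_t$, so $x_t=\Lambda$ and both sides equal $\Lambda$. At all these times \eqref{eq:costint} is an equality. At safeguard times, $\err_t-e_t\le0$ and $\mathcal E_t(\cY)\le1$. Since $\sum_t(\err_t-e_t)\ge0$ by \eqref{eq:sandwich}, the safeguard bound of Theorem~\ref{thm:valid} gives
\[
\frac1n\sum_t\E\,\mathcal E_t(C_t)\le\bar c(e)+O(\eps+2^{-R}).
\]
Together with \eqref{eq:decomp}, this proves (iii).
\end{proof}

The following lemma is the core of the proof. Define a potential $\Phi\ge0$ on the integers by $\Phi(0)=0$ and
\[
\Phi(d+1)-\Phi(d)=\varphi(d):=\begin{cases}\rho\,\psi(d),&d\ge0,\\ \psi(d),&d<0.\end{cases}
\]

\begin{lemma}\label{lem:block}
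Assume the conditions of Theorem~\ref{thm:oracle}. Let $e$ be the plan of LCI, and let $e'$ be a decision sequence whose balance $q_t$ lies in $[0,b]$ for every history. Put $D_t=Q_t-q_t$. Fix a block and the history before it, label its times $1,\ldots,T$, and write $\kappa(e)=\sum_{t=1}^Tc(e_t,x_t)$. Then
\[
\E_\G\big[\kappa(e)+\Phi(D_T)-\Phi(D_0)-\rho\,\kappa(e')\big]\le2\psi(b-1)\min\{b,T\}.
\]
\end{lemma}

\begin{proof}
We test the optimality of $e$ against two other plans. The first imitates $e'$ as far as the constraint allows. The second follows $e$, except that it does not drift far from $e'$.

\emph{Step 1: the two plans.} Define
\[
D'_t=\begin{cases}
\max\{N-b,\ \min_{0\le j\le t}D_j\},&D_0>N-b,\\
\min\{-N,\ \max_{0\le j\le t}D_j\},&D_0<-N,\\
D_0,&\text{otherwise.}
\end{cases}
\]
Let $D''_t$ be the projection of $D_t$ onto the interval $[\min\{D'_t,-b\},\max\{D'_t,0\}]$. Both sequences start at $D_0$.

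The increments of $D$ lie in $\{-1,0,1\}$. If $D'$ moves at time $t$, then $D'=D''=D$ at both $t-1$ and $t$. If it does not, the interval defining $D''$ is unchanged. In either case, each increment of $D'$ and of $D''$ is zero or equals the increment of $D$. Thus $q+D'$ and $q+D''$ are the balances of decision sequences that copy either $e'_t$ or $e_t$ at each time.

The value $D'_t$ lies in $[-N,N-b]$, or between this interval and $D_t$. Hence $q_t+D'_t\in[-N,N]$. The value $D''_t$ lies between $0$ and $D_t$, so $q_t+D''_t$ lies between $q_t$ and $Q_t$. It is therefore in $[-N,N]$ when $b\le N$. The second plan will be needed only when $\rho>1$, and in that case $b\le N$ by assumption.

\emph{Step 2: optimality.} The first plan differs from $e'$ at $|D'_T-D_0|$ times, so it costs at most $\kappa(e')+\Lambda|D'_T-D_0|$. The second costs at most $\kappa(e)+\kappa(e')$, because $c\ge0$. Since $e$ minimizes \eqref{eq:mpc},
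\begin{align*}
\E_\G\big[\kappa(e)+\Psi(q_T+D_T)-\Psi(q_T+D'_T)-\Lambda|D'_T-D_0|\big]&\le\E_\G\kappa(e'),\\
\E_\G\big[\Psi(q_T+D_T)-\Psi(q_T+D''_T)\big]&\le\E_\G\kappa(e').
\end{align*}
Adding $\rho-1$ times the second inequality to the first gives $\E_\G[\kappa(e)+S]\le\rho\,\E_\G\kappa(e')$, where
\[
S=-\Lambda|D'_T-D_0|+\big[\Psi(q_T+D_T)-\Psi(q_T+D'_T)\big]+(\rho-1)\big[\Psi(q_T+D_T)-\Psi(q_T+D''_T)\big].
\]

\emph{Step 3: a pathwise bound on $S$.} Walk on the integers monotonically from $D_0$ to $D'_T$, and then monotonically to $D_T$. Call $\{d,d+1\}$ the edge $d$, and set
\[
\widetilde\varphi(d)=\begin{cases}\psi(d+b),&d\ge-b,\\ \rho\,\psi(d+b),&d<-b.\end{cases}
\]
We claim that an upward crossing of edge $d$ contributes at least $\varphi(d)$ to $S$, and that a downward crossing contributes at least $-\widetilde\varphi(d)$.

On the first leg, each crossing contributes $-\Lambda$. Upward crossings there have $d<-N$, so $\varphi(d)=-\Lambda$. Downward crossings have $d\ge N-b$, so $\widetilde\varphi(d)=\Lambda$.

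On the second leg, a crossing contributes $\psi(q_T+d)$ if it is upward and $-\psi(q_T+d)$ if it is downward. This is multiplied by $\rho$ when the edge lies between $D''_T$ and $D_T$, which happens exactly for upward crossings with $d\ge0$ and downward crossings with $d<-b$. The claim follows from $\psi(d)\le\psi(q_T+d)\le\psi(d+b)$.

For $d\ge0$ we have $\widetilde\varphi(d)\le\varphi(d)$ by assumption. For $d<-b$, put $z=-1-d-b\ge0$. Then $\widetilde\varphi(d)=-\rho\psi(z)\le-\psi(z+b)=\varphi(d)$. On the remaining $b$ edges, $\widetilde\varphi(d)-\varphi(d)\le2\psi(b-1)$. The walk crosses each edge downward at most once. It has at most $T$ steps, because $D$ visits $D'_T$ during the block. Therefore
\[
S\ge\Phi(D_T)-\Phi(D_0)-2\psi(b-1)\min\{b,T\},
\]
and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

Let $C'$ have slack $b$ almost surely, and take $e'$ from Lemma~\ref{lem:normal}. The variable in Lemma~\ref{lem:block} is bounded by $2\rho\Lambda T$ in absolute value. Replacing $\G$ by the true conditional law thus changes its mean by at most $4\rho\Lambda T$ times the total variation error. We sum over the blocks. The potential telescopes, starts at zero and is nonnegative, so
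\[
\bar c(e)\le\rho\,\bar c(e')+2\psi(b-1)\tau+4\rho\Lambda\eps .
\]
By parts (ii) and (iii) of Lemma~\ref{lem:length},
\[
\Price(\mathrm{LCI})\le\rho\,\Price(C')-(\rho-1)(\bar U-V^\star)+2\psi(b-1)\tau+O(\rho\omega+2^{-R}).
\]
Apply part (i) and take the infimum over $C'$. \qed

\subsection{Proof of Proposition \ref{prop:adapt}}

We use the following result \citep{kv,geulen}. Suppose that $M$ experts have losses in $[0,1]$ that do not depend on the learner's choices, and that changing experts costs $L\ge1$. Then a randomized learner has expected regret $O(\sqrt{Ln\log M})$ over $n$ rounds, including its switching costs.

Apply this to the plans of the $M$ ladders, with losses $c(e_t,x_t)/\Lambda$ and $L=2N$. Form a master plan that copies the selected plan, unless this would take its balance outside $[-N,N]$, in which case it takes the other decision. Each such exception costs at most $\Lambda$ and reduces the distance between the two balances by one. There are thus at most $2N$ exceptions per switch. Hence the master plan's value of $\bar c$ exceeds that of each of the $M$ plans by $O(\sqrt{B\log M/n})$ at most. Theorem~\ref{thm:valid} and Lemma~\ref{lem:length}(iii) hold for every plan, so the preceding proof applies. \qed

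\section{Proofs of Theorem \ref{thm:minimax} and Corollary \ref{cor:exchange}}\label{app:minimax}

\subsection{Lemmas}

All our lower bounds start from the next inequality. Here and in the lower bounds of Appendix~\ref{app:markov}, we write $x_t=v_t-\lambda$ without truncation, where $v_t=1/f_t(Y_t)$ and $\lambda$ is a constant. Let $V_\lambda\le V^\star$ be the objective in \eqref{eq:vstar}.

\begin{lemma}\label{lem:lower}
Let $\lambda\in[0,1/\alpha]$. Let $C$ have slack $B$ almost surely, and let $e$ be its decision sequence from Lemma~\ref{lem:normal}. Then
\[
\Len(C)\ge V_\lambda+\frac1n\sum_t\E\,c(e_t,x_t)-\frac{B}{\alpha n}.
\]
\end{lemma}

\begin{proof}
We have $|C_t|\ge\E[v_t(1-e_t)\mid\cF_{t-1}]$ and $\E[\min\{v_t,\lambda\}\mid\cF_{t-1}]=\int\min\{1,\lambda f_t\}$. Also,
\begin{equation}\label{eq:identity}
v_t(1-e_t)=\min\{v_t,\lambda\}+c(e_t,x_t)-\lambda e_t .
\end{equation}
Sum over $t$ and use $\sum_te_t\le\alpha n+B$.
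\end{proof}

The hard instances consist of bursts of growing size, whose direction and number are hidden beyond the horizon.

\begin{lemma}\label{lem:hard}
There is a $c_0>0$, depending only on $\alpha$, with the following property. Let $K\ge1$ be an integer and $\nu\ge2$, and suppose that $\zeta:=K-B/(2b)-2K/\nu>0$. For all large $n$ and every horizon-$T$ procedure $C$ with slack $B$, there is a law $P$ with independent outcomes $Y_t\sim\mathrm{Unif}[0,v_t]$ such that
\[
\Delta_P(b)\le K\tau\nu^{-K},\qquad \Len(C)-V(b)\ge c_0\,\zeta\,\tau\,\nu^{1-K}-o(1).
\]
The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $C$.
\end{lemma}

\begin{proof}
Take $X_t=Y_t$, $\lambda=1/2$ and $v_t=1/2+x_t$. Once the sequence $(x_t)$ is fixed, the exact forecast at time $t$ reveals $x_t,\ldots,x_{t+T-1}$ and nothing else. We draw the sequence at random and fix a realization at the end.

\emph{Step 1: the construction.} Let $m=\lceil(b+1)/\min\{\alpha,1-\alpha\}\rceil$. Any $m$ consecutive times include at least $b$ with $r_t=1$ and at least $b$ with $r_t=0$. Call time $t$ \emph{frozen} if $x_t=(2r_t-1)/4$. A \emph{stage} consists of $m$ active times followed by $T$ frozen times. Let $\theta_j=\nu^{j-K}/4$ for $1\le j\le K$.

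The sequence is a concatenation of i.i.d.\ episodes. Each has a uniform random sign and an independent depth $J\in\{1,\ldots,K\}$ with $\P(J\ge j)=\nu^{1-j}$. It consists of stages $0,1,\ldots,J$.
\begin{itemize}
\item In stage $0$, all active times have $x_t=0$.
\item In stage $j\ge1$ with positive sign, the first $b$ active times with $r_t=0$ have $x_t=\theta_j$. With negative sign, the first $b$ active times with $r_t=1$ have $x_t=-\theta_j$. We call these times \emph{pushes}. All other active times are frozen.
\end{itemize}
The reference decision $e_t^\circ=1\{x_t>0\}$ costs nothing, and the other decision costs $|x_t|$. The reference decision leaves the balance unchanged at a frozen time. At a push, it moves the balance by one in the direction of the sign. The mean length $\bar\ell$ of an episode lies between $2(m+T)$ and $3(m+T)$. Hence $8c_0\tau\le b/\bar\ell\le\tau$ for a suitable $c_0=c_0(\alpha)$.

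\emph{Step 2: a procedure that knows the sequence.} During stage $0$ it moves its balance at no cost to $0$ if the sign is positive, and to $b$ otherwise. It deviates from $e^\circ$ at the pushes of stages $1,\ldots,J-1$ and follows $e^\circ$ at all remaining times. Its balance stays in $[0,b]$, and its mean cost per episode is
\[
b\sum_{j=1}^{K-1}\theta_j\,\P(J>j)=b(K-1)\theta_1/\nu .
\]
It realizes its decisions by outputting $[0,v_t]$ or $\emptyset$. By \eqref{eq:identity}, its length is $V_{1/2}$ plus its average cost plus $O(b/n)$. By the law of large numbers,
\begin{equation}\label{eq:planner}
V(b)\le V_{1/2}+\frac{b(K-1)\theta_1}{\nu\bar\ell}+o_\P(1).
\end{equation}
Since $V_{1/2}\le V^\star$, the event $\Delta_P(b)\le K\tau\nu^{-K}$ has probability tending to one.

\emph{Step 3: a procedure with horizon $T$.} Put $C$ in normal form, with decisions $e_t$ and balance $q_t\in[0,B]$. Fix an episode, and condition on everything seen up to the last active time of its stage $0$. The sign and the depth are independent of this information, because $T$ frozen times follow. With probability at least $1/2$, the sign points to an end of $[0,B]$ within distance $B/2$ of the current balance. Condition on such a sign.

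For $j\le J$, let $n_j$ count the deviations from $e^\circ$ after the active part of stage $j-1$ and up to the end of the active part of stage $j$. Each of them costs at least $\theta_j$. The forecasts received during this period do not reach beyond stage $j$, so $n_j$ has the same law for all depths $J\ge j$. If $J=K$, the constraint on the balance forces $\sum_jn_j\ge Kb-B/2$. The conditional mean cost of the episode is therefore at least
\[
\sum_{j=1}^K\nu^{1-j}\theta_j\,\E[n_j\mid J=K]=\theta_1\,\E\Big[\sum_{j=1}^Kn_j\,\Big|\,J=K\Big]\ge\theta_1(Kb-B/2).
\]
Apply this to the episodes that start by time $n-(K+1)(m+T)$. They all finish by time $n$, and their expected number is $(1+o(1))n/\bar\ell$. Averaging Lemma~\ref{lem:lower} over the sequence gives
\[
\E[\Len(C)-V_{1/2}]\ge\frac{\theta_1(Kb-B/2)}{2\bar\ell}-o(1).
\]

\emph{Step 4: fixing the sequence.} The remainder in \eqref{eq:planner} is bounded, so subtracting yields
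\[
\E[\Len(C)-V(b)]\ge\frac{b\theta_1\zeta}{2\bar\ell}-o(1)\ge c_0\zeta\tau\nu^{1-K}-o(1).
\]
Since $|\Len(C)-V(b)|\le1$, some sequence in the event of Step 2 satisfies the same bound up to $o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

For the upper bound with $k\ge1$, use the ladder \eqref{eq:ladder} with $N=kb$, $R=B-2N$ and $\rho=(\tau/\Delta)^{1/(k+1)}$. Then $2^{-R}\le\Delta$ by \eqref{eq:range}, and
\[
\Delta\le\rho\Delta=\rho^{-k}\tau=\tau^{\frac1{k+1}}\Delta^{\frac k{k+1}}.
\]
The bound follows from Theorem~\ref{thm:oracle} with $\eps=0$. For $k=0$, take $N=\lceil b/2\rceil$, $R=B-2N$, $\rho=1$, and $\psi(z)=\Lambda$ for $z\ge0$. Theorem~\ref{thm:oracle} then gives $\mathcal R=O(\Delta+\tau)=O(\tau)$.

For the lower bound, apply Lemma~\ref{lem:hard} with $K=k+1$ and $\nu=\max\{4K/\gamma,(K\tau/\Delta)^{1/K}\}$. Then $\zeta\ge\gamma/2$ and $\Delta_P(b)\le\Delta$. Also $\nu\le(4K/\gamma)(\tau/\Delta)^{1/K}$. Since $V(b)\ge V^\star-o(1)$, we obtain
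\[
\mathcal R\ge\frac{c_0\gamma}2\Big(\frac\gamma{4K}\Big)^k\,\tau\Big(\frac\Delta\tau\Big)^{k/(k+1)},
\]
as required. \qed

\subsection{Proof of Corollary \ref{cor:exchange}}

For the upper bound, use \eqref{eq:ladder} with $k=\lceil\log_\rho(4\Lambda\tau/a)\rceil$ and $N=kb$. Choose $R=O(\log(1/a))$ so that the last term of \eqref{eq:oracle} is at most $a/2+o(1)$.

For the lower bound, apply Lemma~\ref{lem:hard} with $K=\lfloor B/b\rfloor+1$ and $\nu=\max\{8,8\rho/c_0\}$. Then $\zeta\ge K/4$. The resulting law has $\Price(C)\ge2\rho K\tau\nu^{-K}-o(1)$ and $\Delta_P(b)\le K\tau\nu^{-K}$. The assumed guarantee forces $a\ge\tau\nu^{-K}$, so $B/b+1\ge\log(\tau/a)/\log\nu$. \qed

\section{Proof of Theorem \ref{thm:markov}}\label{app:markov}

\subsection{Setting}

Implicit constants may now depend on the series. Since $\E v_t\le1$, Markov's inequality gives $\lambda^\star\le1/\alpha$. The objective in \eqref{eq:vstar} equals $\E\min\{v_t,\lambda\}-\alpha\lambda$, which is maximized at $\lambda^\star$. Put $x_t=v_t-\lambda^\star$, truncated at $\Lambda$ in part (a), and let $e_t^\circ=1\{x_t>0\}$. These are functions of $(X_{t-1},X_t)$.

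Assumption~\ref{ass:markov} implies that for every $\delta>0$ there is a lag $m$ such that
\begin{equation}\label{eq:mix}
\big|\E[W\mid\cH_{t-m}]-\E W\big|\le\delta\,\E W\qquad\text{for every nonnegative function $W$ of }(X_j)_{j\ge t-1}.
\end{equation}
It also implies that $\chi_t=\sum_{j\ge1}\E[e^\circ_{t+j}-\alpha\mid X_t]$ is bounded. The variables $\xi_t=e_t^\circ-\alpha+\chi_t-\chi_{t-1}$ are bounded martingale differences for $(\cH_t)$. They are functions of $(X_{t-1},X_t)$, and $\E\xi_t^2=\sigma^2$. If a balance evolves as $q_t=q_{t-1}+e_t^\circ+u_t-r_t$, then
\begin{equation}\label{eq:Z}
Z_t:=q_t-(\alpha t-\lfloor\alpha t\rfloor)+\chi_t\quad\text{satisfies}\quad Z_t=q_t+O(1),\qquad Z_t-Z_{t-1}=\xi_t+u_t .
\end{equation}

Define $\Gamma(\mu,x)=(\mu-x)_+$ for $x>0$ and $\Gamma(\mu,x)=(x-\mu)_+$ for $x\le0$. This function is $1$-Lipschitz in $\mu$ and vanishes when $|x|>|\mu|$. Checking both values of $e$ gives
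\begin{equation}\label{eq:fenchel}
c(e,x)+\mu\,(e-1\{x>0\})\ge-\Gamma(\mu,x),\qquad\text{with equality for }e=1\{x>\mu\}.
\end{equation}
The mean $\bar\Gamma(\mu)=\E\,\Gamma(\mu,x_t)$ is monotone on each side of zero, and $\bar\Gamma(\mu)=(p/2+o(1))\mu^2$ as $\mu\to0$.

\subsection{Proof of part (a)}

Fix $\delta\in(0,1)$, and take $m$ for which \eqref{eq:mix} holds with $\delta/2$. For a small $\mu_0>0$ and for $0<\gamma\le\mu_0^2$, let $\mu(\cdot)$ be the odd increasing solution of
\begin{equation}\label{eq:ode}
(1+\delta)\frac{\sigma^2}2\mu'=\gamma+(1-\delta)^2\frac p2\min\{\mu^2,\mu_0^2\},\qquad\mu(0)=0.
\end{equation}
This is a tangent function, continued linearly. Let $\psi(z)$ be $\mu(z+1/2)$ projected onto $[-\Lambda,\Lambda]$, and let $N$ be the least integer with $\psi(N)=\Lambda$. By \eqref{eq:onestep}, the plan is $e_t=1\{x_t>\mu(Q_{t-1}-r_t+1/2)\}$. Use \eqref{eq:Z} with $q=Q$ and $u_t=e_t-e_t^\circ$, and let $\Phi$ be an antiderivative of $\mu$.

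In this paragraph, constants do not depend on $\mu_0$ or $\gamma$. By \eqref{eq:ode}, $\mu'=O(\mu_0^2)$ and $\log\mu'$ is $O(\mu_0)$-Lipschitz. For $t>m$, write $\hat\mu=\mu(Z_{t-m})$ and $w=\mu'(Z_{t-m})$. The points $Z_{t-1}$, $Z_t$ and $Q_{t-1}-r_t+1/2$ are within $O(1)$ of $Z_{t-m}$. On such a neighborhood, $\mu=\hat\mu+O(w)$ and $\mu'=w(1+O(\mu_0))$. In particular, $|u_t|\le I_t:=1\{|x_t|\le|\hat\mu|+c'w\}$ for a large enough constant $c'$. Taylor's formula and the equality case of \eqref{eq:fenchel} give
\[
c(e_t,x_t)+\Phi(Z_t)-\Phi(Z_{t-1})=-\Gamma(\hat\mu,x_t)+\mu(Z_{t-1})\xi_t+\frac w2\xi_t^2+O\big(w(\mu_0+I_t)\big).
\]
Take expectations given $\cH_{t-m}$ and use \eqref{eq:mix}. The martingale term vanishes. If $|\hat\mu|\le\sqrt{\mu_0}$, the remainder has conditional mean $O(w\sqrt{\mu_0})$. Otherwise the remainder is $O(\mu_0^2)=O(\mu_0\bar\Gamma(\hat\mu))$. For small $\mu_0$, the conditional mean of the left side is therefore at most
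\[
-(1-\delta)\bar\Gamma(\hat\mu)+(1+\delta)\frac{\sigma^2}2w\le\gamma .
\]
The last step uses \eqref{eq:ode} and the bound $\bar\Gamma(\hat\mu)\ge(1-\delta)(p/2)\min\{\hat\mu^2,\mu_0^2\}$, valid for small $\mu_0$.

Fix such a $\mu_0$. Summing over $t$ gives $\limsup_n\bar c(e)\le\gamma$. Since $\bar U=V^\star$, Lemma~\ref{lem:length}(iii) yields $\limsup_n\Price(\mathrm{LCI})\le\gamma+O(2^{-R})$. Separating variables in \eqref{eq:ode} shows that, as $\gamma\to0$,
\[
2N=\frac{1+\delta}{1-\delta}\cdot\frac{\pi\sigma^2}{\sqrt{2p\gamma}}+O(1).
\]
Take $R=\lceil3\log_2B\rceil$, and choose $\gamma$ so that $2N+R\le B$ and $2N/B\to1$. Then $\gamma/\Theta_B\to(1+\delta)^2/(1-\delta)^2$. Letting $\delta\to0$ completes the proof. \qed

\subsection{Proof of part (b)}

By Lemma~\ref{lem:lower}, it suffices to bound the average cost of $\cH_{t+h}$-measurable decisions $e_t$ whose balance $q_t$ stays in $[0,B]$. Put $u_t=e_t-e^\circ_t$. Fix $\zeta\in(0,\pi)$ and a smooth function $\phi$ on $\mathbb R$, with bounded first three derivatives, such that $\phi'(y)=(\sigma^2\zeta/p)\tan(\zeta(y-1/2))$ on $[0,1]$. Then $\Phi(z)=\phi(z/B)$ satisfies
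\begin{equation}\label{eq:hjb}
\frac{\sigma^2}2\Phi''-\frac p2(\Phi')^2=\frac{\zeta^2\sigma^4}{2pB^2}\qquad\text{on }[0,B].
\end{equation}
Choose an integer $\ell=\ell(B)$ with $B\sqrt{h+1}\ll\ell\ll B^2$. Then $h\ll\ell$ as well. For a block $\{s+1,\ldots,s+\ell\}$, define the sums
\[
S=\sum(e^\circ_t-r_t),\qquad S'=\sum u_t,\qquad W=\sum|u_t|,\qquad\kappa=\sum c(e_t,x_t)=\sum|x_tu_t|.
\]
Let $\mu=\Phi'(q_s)=O(1/B)$ and $w=\Phi''(q_s)=O(1/B^2)$, which are $\cH_{s+h}$-measurable. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\kappa+\Phi(q_{s+\ell})-\Phi(q_s)\ge(\kappa+\mu S')+\mu S+\frac w2S^2-c'\frac{|S|^3}{B^3}-c'\frac WB\min\Big\{1,\frac{|S|+W}B\Big\},
\end{equation}
where $c'$ depends only on $\phi$. We estimate the mean of each term, uniformly over the decisions and the block.

First, $\kappa+\mu S'\ge-\sum\Gamma(\mu,x_t)$ by \eqref{eq:fenchel}. Each summand is $O(1/B)$ and vanishes unless $|x_t|=O(1/B)$, so it has mean $O(B^{-2})$. Apply \eqref{eq:mix} to all but the first $h+m$ summands. Since $\delta$ is arbitrary,
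\[
\E[\kappa+\mu S']\ge-\ell\,\frac p2\,\E\mu^2-o(\ell/B^2).
\]

Second, $S=\sum\xi_t+O(1)$. Hence $\E[S\mid\cH_{s+h}]$ has $L^1$ norm $O(\sqrt{h+1})$, and $\E[S^2\mid\cH_{s+h}]=\sigma^2\ell+o(\ell)$ in $L^1$ by \eqref{eq:mix}. Azuma's inequality gives $\E|S|^3=O(\ell^{3/2})$. The three middle terms of \eqref{eq:taylor} thus have total mean $\ell\sigma^2\E[w]/2+o(\ell/B^2)$.

Third, fix $a>0$, and let $W_0$ count the times in the block with $|x_t|\le a/B$. Then $W\le2\max\{W_0,B\kappa/a\}$, so
\[
\frac WB\min\Big\{1,\frac{|S|+W}B\Big\}\le\frac{2\kappa}a+\frac{2W_0(|S|+2W_0)}{B^2}.
\]
By \eqref{eq:mix}, $\E W_0^2=O(\E W_0+(\E W_0)^2)=O(\ell^2/B^2)$. By the Cauchy--Schwarz inequality, the last fraction has mean $o(\ell/B^2)$.

Combining these estimates with \eqref{eq:hjb} gives
\[
(1+2c'/a)\,\E\kappa+\E[\Phi(q_{s+\ell})-\Phi(q_s)]\ge\frac\ell{B^2}\Big(\frac{\zeta^2\sigma^4}{2p}-o(1)\Big).
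\]
Sum over the blocks and let $n\to\infty$, noting that $\Phi$ is bounded on $[0,B]$. Then let $B\to\infty$, $a\to\infty$ and $\zeta\uparrow\pi$, in this order. \qed

\subsection{Proof of part (c)}

\emph{Step 1: a pathwise bound.} For a level $s\in\mathbb R$, let $q^s_0=0$, and let $q_t^s$ be $q^s_{t-1}+1\{x_t>s\}-r_t$ clipped to $[0,B]$. Let $O^+(s)$ and $O^-(s)$ be the expected fractions of times $t\le n$ at which clipping occurs at $B$ and at $0$, respectively.

Consider any decisions with balance $q_t\in[0,B]$. Before clipping, $(q^s_t-q_t)_+$ can increase only if $x_t>s$ and $e_t=0$, and then by one. Clipping at $B$ lowers this quantity by one, and clipping at $0$ leaves it unchanged. Hence $\#\{t:x_t>s,e_t=0\}$ is at least the number of clippings at $B$. Symmetrically, $\#\{t:x_t\le s,e_t=1\}$ is at least the number of clippings at $0$. Integrating over the levels gives
\begin{equation}\label{eq:layer}
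\frac1n\sum_t\E\,c(e_t,x_t)\ge\int_0^\infty O^+(s)\,ds+\int_{-\infty}^0O^-(s)\,ds .
\end{equation}

\emph{Step 2: the clipping rates.} Fix $\theta\ne0$ and let $s=\theta/B$. We send $n\to\infty$ first and omit terms that vanish in this limit. The variable $u_t=1\{x_t>s\}-e_t^\circ$ has constant sign and mean $-(p\theta+o(1))/B$. Since $q^s$ is bounded,
\begin{equation}\label{eq:flux}
O^-(s)-O^+(s)=-\E u_t=(p\theta+o(1))/B .
\end{equation}
Let $\iota_t$ equal $1$ at clippings at $B$, $-1$ at clippings at $0$, and zero otherwise. The process $Z$ associated with $q^s$ by \eqref{eq:Z} has increments $\xi_t+u_t-\iota_t$. For $\Phi(z)=\exp(\beta z/B)$ with $\beta=2p\theta/\sigma^2$,
\[
\Phi(Z_t)-\Phi(Z_{t-1})=\Phi'(Z_{t-1})(\xi_t+u_t-\iota_t)+\tfrac12\Phi''(Z_{t-1})\xi_t^2+O\Big(\frac{|u_t|+|\iota_t|}{B^2}+\frac1{B^3}\Big).
\]
In the terms containing $u_t$ and $\xi_t^2$, we may replace $Z_{t-1}$ by $Z_{t-m}$ within the same error. By \eqref{eq:mix}, these two terms have total mean $o(B^{-2})$, because $-\beta p\theta+\sigma^2\beta^2/2=0$. The derivative $\Phi'(Z_{t-1})$ equals $\beta e^\beta/B+O(B^{-2})$ at a clipping at $B$, and $\beta/B+O(B^{-2})$ at a clipping at $0$. Averaging over $t$ gives
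\[
e^\beta O^+(s)-O^-(s)=o(1/B)+O\big((O^+(s)+O^-(s))/B\big).
\]
Solving this together with \eqref{eq:flux} shows that the integrand in \eqref{eq:layer} at $s=\theta/B$ equals
\[
\frac1B\Big(\frac{p|\theta|}{e^{2p|\theta|/\sigma^2}-1}+o(1)\Big).
\]
By Lemma~\ref{lem:lower} and Fatou's lemma,
\begin{equation}\label{eq:zeta}
\liminf_{B\to\infty}B^2\liminf_{n\to\infty}\Delta_P(B)\ge\int_{\mathbb R}\frac{p|\theta|\,d\theta}{e^{2p|\theta|/\sigma^2}-1}=\frac{\pi^2\sigma^4}{12p}.
\end{equation}

\emph{Step 3: attainment.} Let the $v_t$ be i.i.d.\ uniform on $(0,1)$, and given them let the $Y_t\sim\mathrm{Unif}[0,v_t]$ be independent. Then $X_t=(Y_t,v_{t+1})$ satisfies Assumption~\ref{ass:markov} with $\lambda^\star=1-\alpha$ and $p=1$. Let $\cF_0$ contain the whole sequence $(v_t)$.

Give time $t$ access to the slots $\lfloor\alpha(t-1)\rfloor+1,\ldots,\lfloor\alpha t\rfloor+B$. By Hall's theorem, a set of error times has slack $B$ exactly when its elements can be assigned distinct slots. These sets therefore form a matroid. Choose the error times greedily in decreasing order of $v_t$. Output $\emptyset$ at these times and $[0,v_t]$ at the others.

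The greedy set contains the largest possible number of times with $x_t>s$, simultaneously for all $s$. The times with $x_t>s$ at which $q^s$ is not clipped form a set with slack $B$. Hence the length of this procedure is at most $\int_{-\lambda^\star}^\alpha O^+(s)\,ds$. Here $V^\star=(\lambda^\star)^2/2=\int_{-\lambda^\star}^0|s|\,ds$, and \eqref{eq:flux} reads $O^-(s)-O^+(s)=s$ for all $s\in(-\lambda^\star,\alpha)$. So, as $n\to\infty$, the price is at most the right side of \eqref{eq:layer} restricted to $(-\lambda^\star,\alpha)$.

It remains to dominate the integrand. For $s\ne0$ in this range, let $\vartheta\ne0$ solve $\E\exp\{\vartheta(1\{x_t>s\}-\alpha)\}=1$. It has the sign of $s$, and $|\vartheta|\ge8|s|$ by Hoeffding's lemma. The bounded process $\exp\{\vartheta(q^s_t-\alpha t+\lfloor\alpha t\rfloor)\}$ has zero drift before clipping, so the effects of the two kinds of clipping balance in the long run. For $s>0$, the effect of a clipping at $B$ is at least $e^{\vartheta B}$ times that of a clipping at $0$. Thus $O^-(s)\ge e^{8sB}O^+(s)$. Likewise, $O^+(s)\ge e^{8|s|B}O^-(s)$ for $s<0$. By \eqref{eq:flux}, the integrand is at most $|s|/(e^{8|s|B}-1)$. After the substitution $s=\theta/B$, dominated convergence gives the upper bound matching \eqref{eq:zeta}. \qed

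\end{document}
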